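\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{The Strategic Central Limit Theorem for A/B Testing\\ via the Maximum of a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted two-armed bandit test of Zhang, Zhao, Wan, Wang and Yan rests on a strategic central limit theorem, which they derive by comparison with a diffusion that has a discontinuous drift. We give an elementary proof. The absolute value of the statistic lies within one increment of the maximum of a random walk, and the absolute value of a bandit-distributed variable is the maximum of a Brownian motion with drift. The limit theorem then takes a few lines. The rate $\sigma/((1-\lambda)\sqrt n)$ follows from the classical Berry--Esseen inequality by stopping the walk at a first passage time. We obtain this rate for every test function in the original statement when the treatment effect is zero or of order $n^{-1/2}$. For a fixed nonzero effect the rate is false as printed, and we prove it for exactly those test functions for which it is true.
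\end{abstract}

\section{Introduction}

\textbf{Background and Motivation.} An A/B test asks whether an average treatment effect $\mu$ is positive. The two-armed bandit (TAB) approach \cite{CFZ,CYZ} adds the observations one at a time and gives each the sign of the current total. The limit law of the result is called the bandit distribution. Zhang et al.\ \cite{Z} introduced a version $T_{n,\lambda}(\theta_n^*)$ with a weight $\lambda$. Their choice of $\lambda$, their control of the type I error and their power formula all rely on one strategic central limit theorem (SCLT).

\textbf{Goal.} That result, \cite[Theorem 4.1]{Z}, asserts that
\begin{equation}\label{claim}
\E\big|\varphi(T_{n,\lambda}(\theta_n^*))-\varphi(\eta_n)\big|=O\Big(\frac{\sigma}{(1-\lambda)\sqrt n}\Big).
\end{equation}
Here $\eta_n$ is bandit distributed, $\sigma^2$ is the variance of an observation, and $\varphi$ is any bounded continuous even function that is monotone on $(0,\infty)$. We look for a simple and complete proof.

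\textbf{Challenge.} Two things separate \eqref{claim} from a classical limit theorem.
\begin{itemize}
\item \textbf{Dependent increments.} Each sign depends on the past, and each increment contains the mean and variance of the whole sample.
\item \textbf{Rough test functions.} No smoothness is assumed, so \eqref{claim} needs a bound on distribution functions. Smoothing $\varphi$ loses the rate, and the proof in \cite{Z} ends with a limit for general $\varphi$.
\end{itemize}

\textbf{Contributions.}
\begin{itemize}
\item \textbf{Methodologically}, we remove the policy by a deterministic inequality (Lemma \ref{path}). What remains is a question about sums of independent variables. No stochastic differential equation, It\^o formula, derivative estimate for a transition kernel or mollification is needed. The limit reached in \cite{Z} is reproved in full in Section \ref{method}.
\item \textbf{Theoretically}, we prove \eqref{claim} as written, with the absolute value inside the expectation and with the estimated mean and variance. It holds for all $\varphi$ when the effect is zero or of order $n^{-1/2}$. For a fixed $\mu\ne0$, convergence holds for all $\varphi$, but the rate needs a condition on $\varphi$, which we show to be necessary and sufficient. The statements of \cite{Z} on the test and on the optimal policy follow from the same inequality.
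\end{itemize}

\section{Preliminaries and Related Work}

\subsection{Two-armed bandit framework}\label{setup}

\textbf{The statistic.} Let $n\ge2$. The rewards $R_1,\dots,R_n$ are the differences between the two potential outcomes of each subject. They are i.i.d.\ with mean $\mu$ and variance $\sigma^2>0$. As in the proof of \cite[Lemma B.2]{Z}, they are bounded, say $|R_i|\le b\sigma$; then $b\ge1$. Let $\bar R_n$ be the sample mean and $\widehat\sigma^2=\sum_i(R_i-\bar R_n)^2/(n-1)$. For $\lambda\in(0,1)$ and a policy $\theta_n=(\vartheta_1,\dots,\vartheta_n)\in\{0,1\}^n$, the statistic of \cite[Section 3.1]{Z} is
\[
T_{n,\lambda}(\theta_n)=\sum_{i=1}^n(2\vartheta_i-1)X_i,\qquad
X_i=\frac{\lambda}{1-\lambda}\frac{\bar R_n}{n}+\frac{R_i}{\sqrt n\,\widehat\sigma}.
\]
Its value on $\{\widehat\sigma=0\}$ may be chosen arbitrarily. The policy $\theta_n^*$ draws $\vartheta_1$ by a fair coin. For $k\ge2$ it takes $\vartheta_k=1$ exactly when the sum $T_{k-1}$ of the first $k-1$ terms is nonnegative. We write $T=T_{n,\lambda}(\theta_n^*)$ and
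\[
a=\frac\mu\sigma,\quad h=a\sqrt n,\quad \gamma=\frac{\lambda\sigma}{1-\lambda},\quad
\eps_n=\frac{1+\gamma}{\sqrt n},\quad
\omega_n=h\Big(1+\frac\gamma{\sqrt n}\Big),\quad \sigma_0=\sqrt{1+a^2}.
\]
The last two are the parameters of \cite{Z}. Since $1+\gamma\le\max(1,\sigma)/(1-\lambda)$, a bound $O(\eps_n)$ gives the rate in \eqref{claim}, uniformly in $\lambda$.

\textbf{The bandit distribution.} The variable $\eta_n\sim\mathcal B(\omega_n,\sigma_0)$ has density
\[
\frac1{\sigma_0}\Phi'\Big(\frac{|y|-\omega_n}{\sigma_0}\Big)
-\frac{\omega_n}{\sigma_0^2}e^{2\omega_n|y|/\sigma_0^2}\,\Phi\Big(-\frac{|y|+\omega_n}{\sigma_0}\Big),
\]
where $\Phi$ is the standard normal distribution function. Put
\[
G_h(z)=\Phi(h-z)+e^{2hz}\Phi(-h-z).
\]
Then $G_h(0)=1$, and the identity $e^{2hz}\Phi'(h+z)=\Phi'(z-h)$ gives
\begin{equation}\label{deriv}
\partial_zG_h(z)=-2\Phi'(z-h)+2he^{2hz}\Phi(-h-z),\qquad
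\partial_hG_h(z)=2ze^{2hz}\Phi(-h-z).
\end{equation}
Both derivatives are $O(e^{-z})$ for bounded $h$ and $z\ge-b$. The first formula shows that $\Pp(|\eta_n|>z)=G_{\omega_n/\sigma_0}(z/\sigma_0)$ for $z\ge0$. For such $z$, $G_h(z)$ is the classical expression for $\Pp(\max_{t\le1}(B_t+ht)>z)$, where $B$ is a standard Brownian motion \cite[Section 3.5]{KS}. Hence
\begin{equation}\label{bm}
|\eta_n|\overset{d}{=}\max_{0\le t\le1}(\sigma_0B_t+\omega_nt).
\end{equation}

\textbf{The coupling.} The left side of \eqref{claim} depends on a joint law, which \cite{Z} does not specify. Let $\delta_n(z)=\Pp(|T|>z)-\Pp(|\eta_n|>z)$. For $\varphi$ as in \eqref{claim} and any joint law,
\begin{equation}\label{couple}
\E|\varphi(T)-\varphi(\eta_n)|
=\int_0^\infty\E\big|\I(|T|>z)-\I(|\eta_n|>z)\big|\,|d\varphi(z)|
\ge\int_0^\infty|\delta_n(z)|\,|d\varphi(z)|.
\end{equation}
Equality holds when $|T|$ and $|\eta_n|$ are their quantile functions evaluated at one uniform variable, because the two events are then nested. We use this coupling and denote the resulting value by $\Delta_n(\varphi)$. It is at least $|\E\varphi(T)-\E\varphi(\eta_n)|$.

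\textbf{Earlier work on the SCLT.} The sign policy and the bandit distribution come from Chen, Feng and Zhang \cite{CFZ}, who prove convergence and asymptotic optimality for known variance, without a rate. Their theory is applied to testing in \cite{CYZ,Z,W}. The only proof of \eqref{claim} known to us is the one offered in \cite{Z}. It is a Lindeberg replacement argument along the transition semigroup of a diffusion with drift proportional to $\operatorname{sgn}(x)$.

\subsection{Random walks and their maxima}

\textbf{Reflected walks.} The recursion $w\mapsto(w+x)^+$ and its solution by time reversal are due to Lindley \cite{L}. The recursion $u\mapsto|u+x|$ is the reflected random walk \cite{F}. Ngo and Peign\'e \cite{NP} prove an invariance principle for it by renewal theory. They also use the fact that the position after a reflection is at most one step. Our comparison of the two recursions rests on the same fact and may well be folklore.

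\textbf{Rates for the maximum.} The rate $n^{-1/2}$ for the maximum of a centered walk goes back to Nagaev \cite{N}, and finer approximations are in \cite{SY}. Denisov, Tarasov and Wachtel \cite{DTW1,DTW2} use the first passage decomposition as a substitute for the reflection principle, as we do. Liu, Shao, Shi and Xu \cite{LSSX} study moderate deviations of the self-normalized maximum. Exponential tilting is Cram\'er's device. Removing estimated parameters by a concentration bound for a random interval is an idea we take from Chen and Shao \cite{CS}.

\textbf{Note.} None of those rate theorems is used below. Besides \eqref{bm} and textbook inequalities, we use two classical results.
\begin{itemize}
\item[1.] \emph{Berry--Esseen inequality} \cite[Section XVI.5]{F}. Consider a sum of $m$ i.i.d.\ variables with variance $v^2>0$ and third absolute central moment $\rho$. Its distribution function is within $3\rho/(v^3\sqrt m)$ of the normal one with the same mean and variance.
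\item[2.] \emph{Invariance principle} \cite{Mc}. For each $n$, let $d_1,\dots,d_n$ be martingale differences with conditional variance $1/n$ and $|d_k|\le2b/\sqrt n$. Then their interpolated partial sums converge in law to $B$ in $C[0,1]$. The proof of Theorem \ref{main} does not need this.
\end{itemize}

\section{Method}\label{method}

\subsection{From the bandit statistic to a maximum}

Under $\theta_n^*$ we have $|T_k|=\big||T_{k-1}|+X_k\big|$, with $T_0=0$. This holds for $k=1$ whichever arm is drawn.

\begin{lemma}\label{path}
Let $x_1,\dots,x_n$ be real numbers, $u_0=0$ and $u_k=|u_{k-1}+x_k|$. Then
\[
0\le u_n-\max_{0\le j\le n}(x_{j+1}+\dots+x_n)\le\max_i|x_i|.
\]
\end{lemma}

\begin{proof}
Let $d=\max_i|x_i|$ and $w_k=\max_{0\le j\le k}(x_{j+1}+\dots+x_k)$, so that $w_0=0$ and $w_k=(w_{k-1}+x_k)^+$. Suppose $w_{k-1}\le u_{k-1}\le w_{k-1}+d$. Then $u_k\ge(u_{k-1}+x_k)^+\ge w_k$. If $u_{k-1}+x_k\ge0$, then $u_k\le w_{k-1}+x_k+d\le w_k+d$. Otherwise $u_k\le-x_k\le d$.
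\end{proof}

The lemma is deterministic, so it does not matter that $X_i$ depends on the whole sample. Read the sample backwards and set
\[
Y_i=\frac{R_{n+1-i}}\sigma,\quad S_k=\sum_{i\le k}Y_i,\quad M=\max_{0\le k\le n}S_k,\quad
s=\frac{\widehat\sigma}\sigma,\quad c=\frac{\gamma sS_n}{n^{3/2}}.
\]
The $Y_i$ are i.i.d.\ with mean $a$, variance $1$ and $|Y_i|\le b$. When $s>0$ we have $s\sqrt n\,X_{n+1-i}=Y_i+c$, and Lemma \ref{path} gives
\begin{equation}\label{key}
0\le s\sqrt n\,|T|-\max_{0\le k\le n}(S_k+kc)\le b+|c|.
\end{equation}

\subsection{From the maximum to the bandit distribution}

All our claims are trivial or void when $\eps_n>1$, so we assume $\eps_n\le1$. Then $\gamma\le\sqrt n$ and $|h|\le|\omega_n|\le2|h|$. Also $s\le2b$, $|c|\le2b^2$ and $|a|\le\sigma_0\le b$. The letter $C$ denotes constants that depend only on $b$, and on $K$ when a bound $K$ is assumed.

The estimators are controlled by
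\[
V_j=\frac1{\sqrt n}\sum_{i=1}^n(Y_i^j-\E Y_i^j)\quad(j=1,2),\qquad D=1+\max(|V_1|,|V_2|).
\]
We have $\E D^2\le C$ and $\frac{n-1}ns^2=1+\big(V_2-(a+S_n/n)V_1\big)/\sqrt n$. Therefore
\begin{equation}\label{est}
|s-1|\le|s^2-1|\le CD/\sqrt n,\qquad \Pp(s<1/2)\le C/n.
\end{equation}
Comparing \eqref{key} with \eqref{bm} already gives the limit theorem.

\begin{proposition}\label{limit}
Let $b$ be fixed and $\eps_n\to0$. Suppose that $h$ tends to a finite limit $h_\infty$, or that the reward law is fixed with $\mu\ne0$. Then $\E\varphi(T)-\E\varphi(\eta_n)\to0$ for every $\varphi$ as in \eqref{claim}.
\end{proposition}

\begin{proof}
In the first case $s\to1$ and $\sqrt n\,c=s\gamma S_n/n\to0$ in probability, so $|T|-M/\sqrt n\to0$ by \eqref{key}. By the invariance principle, $M/\sqrt n$ converges in law to $\max_{t\le1}(B_t+h_\infty t)$. By \eqref{bm}, so does $|\eta_n|$.

In the second case $c$ has the sign of $\mu$ with probability tending to $1$. For $\mu>0$, \eqref{key} then gives $|T|\ge S_n/(s\sqrt n)\to\infty$. For $\mu<0$ it gives $|T|\le(M+C)/(s\sqrt n)\to0$, since a walk with negative drift has a finite supremum. By \eqref{bm}, $|\eta_n|$ has the same limits.
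\end{proof}

To get the rate, Appendix \ref{proofs} writes $\Pp(M>x)$, up to a small error, as the expectation of a function of $S_n$ alone. The error is bounded by a constant times the probability that $S_n$ falls in a short interval. The Berry--Esseen inequality estimates both quantities.

\section{Theoretical Properties}

\begin{theorem}\label{main}
In the setting of Section \ref{setup}, let $\varphi$ be bounded, continuous, even and monotone on $(0,\infty)$.

{\rm(i) ({\bf Zero and minor effects}).} If $|\omega_n|\le K$, then, with $C$ depending only on $b$ and $K$,
\[
\sup_{z\ge0}|\delta_n(z)|\le C\eps_n\qquad\text{and}\qquad
\Delta_n(\varphi)\le C\,|\varphi(\infty)-\varphi(0)|\,\eps_n.
\]

{\rm(ii) ({\bf Fixed effects}).} For a fixed reward law with $\mu\ne0$, we have $\Delta_n(\varphi)=O(\eps_n)$ uniformly in $\lambda$, provided that
\begin{align}
\varphi(x)-\varphi(0)&=O(x)\quad\text{as }x\downarrow0,&&\text{when }\mu<0,\tag{H$_-$}\label{Hm}\\
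\varphi(x+1)-\varphi(x)&=O(1/x)\quad\text{as }x\to\infty,&&\text{when }\mu>0.\tag{H$_+$}\label{Hp}
\end{align}

{\rm(iii) ({\bf Convergence}).} With no further condition, $\Delta_n(\varphi)\to0$ whenever $\eps_n\to0$. The reward law and $\lambda$ may vary with $n$, as long as $b$ is fixed.
\end{theorem}

\begin{remark}
Proposition \ref{sharp} shows that \eqref{Hm} and \eqref{Hp} are necessary. So for any given $\varphi$ and any given sign of $\mu$, Theorem \ref{main} proves \eqref{claim} whenever \eqref{claim} is true for all bounded reward laws of that sign.
\end{remark}

The statement in \cite{Z} also describes $\theta_n^*$ as a maximizer of $\E\varphi(T_{n,\lambda}(\theta_n))$. As in the proofs there and in \cite[Theorem 3.3]{CFZ}, this is meant asymptotically. Let $\Theta$ consist of $\theta_n^*$ and all non-anticipating policies. These are the policies in which $\vartheta_i$ depends only on $R_1,\dots,R_{i-1}$ and on randomness independent of the data. The next result covers this clause and \cite[Theorem 4.2]{Z}.

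\begin{theorem}\label{test}
Let $b$ be fixed and $\eps_n\to0$.

{\rm(i) ({\bf Type I error and consistency}).} For every $z>0$,
\[
\Pp(|T|>z)-\Phi\Big(\frac{\omega_n-z}{\sigma_0}\Big)-e^{2\omega_nz/\sigma_0^2}\Phi\Big(-\frac{\omega_n+z}{\sigma_0}\Big)\longrightarrow0.
\]
For a fixed law and $z=\Phi^{-1}(1-\alpha/2)$, the probability $\Pp(|T|>z)$ tends to $0$, $\alpha$ or $1$ according as $\mu<0$, $\mu=0$ or $\mu>0$.

{\rm(ii) ({\bf Optimality}).} Let $\varphi$ be as in Theorem \ref{main}. Suppose that $\mu\le0$ and $\varphi$ decreases on $(0,\infty)$, or that $\mu\ge0$ and $\varphi$ increases there. Then
\[
\sup_{\theta_n\in\Theta}\E\varphi(T_{n,\lambda}(\theta_n))-\E\varphi(T)\longrightarrow0.
\]
\end{theorem}

\begin{remark}
The sign condition in (ii) is missing from \cite{Z} and is needed. For a fixed $\mu>0$ we have $|T|\to\infty$, while alternating the arms gives a standard normal limit. Alternation is then better for every nonconstant decreasing $\varphi$.
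\end{remark}

\section{Examples}

Two reward laws show that Theorem \ref{main}(ii) cannot be extended to other test functions. Both have $\sigma=1$, $\sigma_0^2=5$ and $|\omega_n|=2(\sqrt n+\gamma)$.

\begin{proposition}\label{sharp}
Fix $\lambda$, and let $\varphi$ be as in Theorem \ref{main}. If \eqref{claim} holds under some coupling for rewards uniform on $\{-1,-3\}$, then \eqref{Hm} holds. If it holds under some coupling for rewards uniform on $\{1,3\}$, then \eqref{Hp} holds.
\end{proposition}

\begin{proof}
For the first law all $X_i$ are negative. Lemma \ref{path} gives $|T|\le\max_i|X_i|$, so $\Pp(|T|>4/\sqrt n)\to0$. The formula for $G$ gives $\Pp(|\eta_n|>8/\sqrt n)\to e^{-32/5}$. Thus $|\delta_n|$ stays away from $0$ on $[4/\sqrt n,8/\sqrt n]$. By \eqref{couple}, the bound \eqref{claim} forces $\varphi(8/\sqrt n)-\varphi(4/\sqrt n)=O(n^{-1/2})$. Summing over $n=4^j$, $j\ge J$, and using monotonicity gives \eqref{Hm}.

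For the second law all $X_i$ are positive, so $|T|=\gamma\bar R_n+\sqrt n\,\bar R_n/\widehat\sigma$. Here
\[
\widehat\sigma^2=\tfrac n{n-1}\big(1-(\bar R_n-2)^2\big)=1+O_{\Pp}(1/n).
\]
Hence $|T|-\omega_n$ converges in law to $N(0,1)$. By \eqref{bm}, $|\eta_n|-\omega_n$ converges in law to $N(0,5)$. Thus $|\delta_n|$ stays away from $0$ on $[\omega_n+1,\omega_n+3]$, and \eqref{claim} forces $\varphi(\omega_n+3)-\varphi(\omega_n+1)=O(1/\omega_n)$. Since $\omega_{n+1}-\omega_n\le1$, these intervals contain every $[x,x+1]$ with $x$ large. This gives \eqref{Hp}.
\end{proof}

For instance, \eqref{claim} fails for the first law with $\varphi(x)=\min(\sqrt{|x|},1)$. It fails for the second with a smooth even $\varphi$ that rises by $2^{-j}$ on each $[4^j,4^j+1]$ and is flat elsewhere on $(0,\infty)$.

Moving the absolute value outside the expectation does not restore the claim. In both examples $\sqrt n\,\|\delta_n\|_\infty\to\infty$. By the uniform boundedness principle, $\sqrt n\int\psi\,\delta_n$ is unbounded for some $\psi\in L^1(0,\infty)$. Passing to $\psi^+$ or $\psi^-$, we may take $\psi\ge0$. Then $\varphi(x)=\int_0^{|x|}\psi$ violates the weaker bound too.

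\section{Conclusion and Future Works}

Up to one increment, the absolute value of the weighted TAB statistic is the largest partial sum of its increments, read in reverse. This explains the bandit distribution and reduces the SCLT, its rate and the optimality of the policy to facts about sums. Like \cite[Theorem 4.1]{Z}, our results concern the oracle statistic. Cross-fitted outcomes, a data-dependent $\lambda$ and the aggregation of $p$-values over permutations need separate arguments.

\begin{thebibliography}{99}
\bibitem{CS} L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli}, 13:581--599, 2007.
\bibitem{CFZ} Z. Chen, S. Feng and G. Zhang. Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442, 2022.
\bibitem{CYZ} Z. Chen, X. Yan and G. Zhang. Strategic two-sample test via the two-armed bandit process. \emph{J. R. Stat. Soc. Ser. B}, 85:1271--1298, 2023.
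\bibitem{DTW1} D. Denisov, A. Tarasov and V. Wachtel. Berry--Esseen inequality for random walks conditioned to stay positive. arXiv:2412.08502, 2024.
\bibitem{DTW2} D. Denisov, A. Tarasov and V. Wachtel. Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120, 2026.
\bibitem{F} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. 2nd edition, Wiley, 1971.
\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. 2nd edition, Springer, 1991.
\bibitem{L} D. V. Lindley. The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.}, 48:277--289, 1952.
\bibitem{LSSX} S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu. Sharp Cram\'er-type moderate deviation bounds for the self-normalized maximum of partial sums. arXiv:2610.21975, 2026.
\bibitem{Mc} D. L. McLeish. Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, 2:620--628, 1974.
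\bibitem{N} S. V. Nagaev. On the speed of convergence of the distribution of maximum sums of independent random variables. \emph{Theory Probab. Appl.}, 15, 1970.
\bibitem{NP} H.-L. Ngo and M. Peign\'e. Limit theorem for reflected random walks. arXiv:1910.01343, 2019.
\bibitem{SY} D. Siegmund and Y.-S. Yuh. Brownian approximations to first passage probabilities. \emph{Z. Wahrsch. Verw. Gebiete}, 59:239--248, 1982.
\bibitem{W} J. Wang, Q. Wen, Y. Zhang, X. Yan and C. Shi. A two-armed bandit framework for A/B testing. arXiv:2507.18118, 2025.
\bibitem{Z} Y. Zhang, S. Zhao, B. Wan, J. Wang and X. Yan. Strategic A/B testing via maximum probability-driven two-armed bandit. \emph{Proc. 42nd ICML}, PMLR 267:77069--77089, 2025. Numbering follows arXiv:2506.22536.
\end{thebibliography}

\appendix
\section{Asymptotic Distribution and Proofs}\label{proofs}

In Lemmas \ref{be}--\ref{window} we assume $|h|\le K$, with $K\ge1$. These lemmas hold for any i.i.d.\ variables $Y_i$ with variance $1$, mean $a=h/\sqrt n$ and $|Y_i|\le b$. Let $N_m$ be normal with mean $am$ and variance $m$.

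We use one change of measure twice. For a function $\psi$ with $|\psi|\le C$ on $[-b,b]$, put
\[
V=\frac1{\sqrt m}\sum_{i\le m}\big(\psi(Y_i)-\E\psi(Y_i)\big),\qquad d\Q=\frac{e^V}{\E e^V}\,d\Pp.
\]
Under $\Q$ the variables $Y_1,\dots,Y_m$ are still i.i.d. The density of their new law with respect to the old one is at least $1/C$ and equals $1+(\psi-\E\psi)/\sqrt m+O(1/m)$. This expansion, and that of the normalizing constant, give
\begin{equation}\label{tilt}
\begin{gathered}
\E e^V=e^{\operatorname{Var}\psi(Y_1)/2}+O(m^{-1/2}),\qquad
\E_\Q Y_1=a+\frac{\operatorname{Cov}(Y_1,\psi(Y_1))}{\sqrt m}+O(1/m),\\
1/C\le\operatorname{Var}_\Q Y_1=1+O(m^{-1/2}).
\end{gathered}
\end{equation}

The first lemma is the Berry--Esseen inequality with an exponential weight.

\begin{lemma}\label{be}
For $1\le m\le n$, $x\in\mathbb R$ and $\beta\in\{0,-2a\}$,
\[
\Big|\E\big[e^{\beta(S_m-x)};S_m>x\big]-\E\big[e^{\beta(N_m-x)};N_m>x\big]\Big|\le\frac C{\sqrt m}\,e^{-2Kx/\sqrt m}.
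\]
\end{lemma}

\begin{proof}
Let $L=2K$, $W=(S_m-am)/\sqrt m$ and $w_0=(x-am)/\sqrt m$. Let $Z$ be standard normal, and put
\[
F(w)=e^{-Lw}\,e^{\beta\sqrt m(w-w_0)}\,\I(w>w_0).
\]
Tilt by $V=LW$. The two expectations in the lemma equal $\E e^{LW}\cdot\E_\Q F(W)$ and $e^{L^2/2}\,\E F(Z+L)$. Since $\beta\sqrt m\le L$, the supremum and the total variation of $F$ are at most $2e^{-Lw_0}\le Ce^{-Lx/\sqrt m}$.

By \eqref{tilt}, $\E e^{LW}=e^{L^2/2}+O(m^{-1/2})$. Under $\Q$, the mean of $W$ is $L+O(m^{-1/2})$ and its variance is $1+O(m^{-1/2})$. By the Berry--Esseen inequality, its distribution function is within $C/\sqrt m$ of that of $Z+L$. Integration by parts against $F$ finishes the proof.
\end{proof}

\begin{lemma}\label{reflect}
For $z\ge0$, we have $\big|\Pp(M>z\sqrt n)-G_h(z)\big|\le Ce^{-z}/\sqrt n$.
\end{lemma}

\begin{proof}
Let $g(y)=(1+e^{-2ay})\I(y>0)$. Completing the square gives $\E g(N_m-x)=G_{a\sqrt m}(x/\sqrt m)$ for all real $x$. Now fix $x=z\sqrt n$. Lemma \ref{be}, together with $G_{a\sqrt m}(0)=1$ and \eqref{deriv}, yields
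\begin{equation}\label{gg}
|\E g(S_n-x)-G_h(z)|\le\frac{Ce^{-z}}{\sqrt n},\qquad
|\E g(S_m+y)-1|\le\frac C{\sqrt{m+1}}
\end{equation}
for $0<y\le b$ and $0\le m\le n$, the case $m=0$ being obvious.

There is also a constant $A=A(b,K)$ such that
\begin{equation}\label{lower}
\Pp(|S_m|\le A)\ge1/\sqrt{m+1}\qquad(0\le m\le n).
\end{equation}
Indeed, for $m\ge r^2$ the Berry--Esseen inequality gives $\Pp(|S_m|\le r)\ge(2r\,\Phi'(K+1)-C)/\sqrt m$. Choose $r\ge1$ so that the numerator is at least $1$. For $m<r^2$ we always have $|S_m|\le br^2$. So $A=br^2$ works.

Let $\tau$ be the first $k$ with $S_k>x$. Then $\{M>x\}=\{\tau\le n\}$, and $g(S_n-x)=0$ outside this event. On $\{\tau=k\}$ the overshoot $S_k-x$ lies in $(0,b]$, and $S_n-S_k$ is independent of $Y_1,\dots,Y_k$. By \eqref{gg} and \eqref{lower},
\begin{align*}
|\E g(S_n-x)-\Pp(M>x)|&\le C\sum_{k=1}^n\frac{\Pp(\tau=k)}{\sqrt{n-k+1}}\\
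&\le C\sum_{k=1}^n\Pp(\tau=k,\ |S_n-S_k|\le A)\le C\,\Pp(|S_n-x|\le A+b).
\end{align*}
The last probability is at most $Ce^{-z}/\sqrt n$, by Lemma \ref{be} with $\beta=0$ and the decay of the normal density. Combine this with the first bound in \eqref{gg}.
\end{proof}

The next lemma handles the estimated mean and variance.

\begin{lemma}\label{window}
For $x\ge0$ and $t\ge1$, we have $\Pp(|M-x|\le tD)\le Ct/(\sqrt n+x)$.
\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{fixed}
\Pp(|M-x|\le t)\le Ct/(\sqrt n+x).
\end{equation}
This is trivial if $t>(\sqrt n+x)/4$. Otherwise $y=(x-2t)^+\ge(x-\sqrt n)/2$. The probability is at most $\Pp(M>x-2t)-\Pp(M>x+t)$, where the first term equals $G_h(0)$ if $x<2t$. By Lemma \ref{reflect} and \eqref{deriv}, this is at most $Cte^{-y/\sqrt n}/\sqrt n$, which proves \eqref{fixed}.

Now tilt by any of the four variables $\pm V_1,\pm V_2$. By \eqref{tilt}, the $Y_i$ remain bounded and i.i.d., with mean $O(n^{-1/2})$ and standard deviation between $1/C$ and $b$. After dividing by that standard deviation, we see that \eqref{fixed} holds under each tilted measure, with a larger $C$. Since $\E e^{\pm V_j}\le C$ and $e^D\le e\sum_{j,\pm}e^{\pm V_j}$, it follows that
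\[
\E\big[e^D;|M-x|\le t\big]\le Ct/(\sqrt n+x).
\]
Splitting according to $k\le D<k+1$, we obtain
\[
\Pp(|M-x|\le tD)\le\sum_{k\ge1}e^{-k}\,\E\big[e^D;|M-x|\le(k+1)t\big]\le\frac{Ct}{\sqrt n+x}.\qedhere
\]
\end{proof}

For large effects, first moments suffice.

\begin{lemma}\label{large}
Let $\eps_n\le1$ and $|\omega_n|\ge1$. With $C$ depending only on $b$,
\begin{align*}
\E\big[|T|;s\ge\tfrac12\big]+\E|\eta_n|&\le C/|\omega_n|&&\text{if }\mu<0,\\
\E\big[\big||T|-\omega_n\big|;s\ge\tfrac12\big]+\E\big||\eta_n|-\omega_n\big|&\le C&&\text{if }\mu>0.
\end{align*}
\end{lemma}

\begin{proof}
Let $\mu<0$ and $t=2|a|/b^2$. Hoeffding's lemma gives $\E e^{tY_1}\le e^{ta+t^2b^2/2}=1$, so $e^{tS_k}$ is a supermartingale. Hence $\Pp(M\ge y)\le e^{-ty}$ and $\E M\le b^2/(2|a|)$. The same argument applied to \eqref{bm} gives $\E|\eta_n|\le\sigma_0^2/(2|\omega_n|)$. Since $nc\le2bS_n^+\le2bM$, \eqref{key} gives $|T|\le C(1+M)/\sqrt n$ on $\{s\ge\frac12\}$. The first bound follows, as $|a|\le b$ and $|a|\sqrt n\ge|\omega_n|/2$.

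Let $\mu>0$. The variable $M-S_n$ is the maximum of the walk with steps $-Y_n,\dots,-Y_1$, so $\E(M-S_n)\le b^2/(2a)$. Since $-nc\le2b(M-S_n)$, \eqref{key} gives
\[
0\le s\sqrt n\,|T|-(S_n+nc)\le C(1+M-S_n).
\]
On $\{s\ge\frac12\}$, \eqref{est} and $h\le b\sqrt n$ give
\[
\Big|\frac{S_n+nc}{s\sqrt n}-\omega_n\Big|
=\Big|h\Big(\frac1s-1\Big)+V_1\Big(\frac1s+\frac\gamma{\sqrt n}\Big)\Big|\le CD.
\]
Taking expectations and using $a\sqrt n\ge1/2$ bounds the first term. By \eqref{bm}, the second is at most $\sigma_0\E\max_{t\le1}|B_t|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
(i) Let $z\ge0$ and $x=z\sqrt n$. Since $|S_n|/\sqrt n\le K+|V_1|$, we have $n|c|\le C\gamma D$. On $\{s>0\}$, \eqref{key} and \eqref{est} give
\[
\big|s\sqrt n\,(|T|-z)-(M-x)\big|\le b+(n+1)|c|+x|s-1|\le C(1+\gamma+z)D.
\]
If exactly one of the events $\{|T|>z\}$ and $\{M>x\}$ occurs, then $|M-x|$ is at most the right side. By Lemma \ref{window} and \eqref{est},
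\[
|\Pp(|T|>z)-\Pp(M>x)|\le\frac Cn+\frac{C(1+\gamma+z)}{\sqrt n\,(1+z)}\le C\eps_n.
\]
Lemma \ref{reflect} replaces $\Pp(M>x)$ by $G_h(z)$ at a cost of $C/\sqrt n$. Finally, $|\omega_n-h|\le K\eps_n$ and $\sigma_0-1\le K^2/n$, so \eqref{deriv} gives $|G_h(z)-G_{\omega_n/\sigma_0}(z/\sigma_0)|\le C\eps_n$. This bounds $\delta_n$, and equality in \eqref{couple} bounds $\Delta_n(\varphi)$.

(ii) Here $|\omega_n|\ge|a|\sqrt n$. Under \eqref{Hm}, $|\varphi(y)-\varphi(0)|\le C_\varphi y$ for all $y\ge0$. Under \eqref{Hp},
\[
|\varphi(y)-\varphi(\omega_n)|\le C_\varphi\,\frac{1+|y-\omega_n|}{\omega_n}\qquad(y\ge0).
\]
For $y\ge\omega_n/2$ this follows by adding over unit intervals, and for smaller $y$ it holds because $\varphi$ is bounded. Apply the relevant inequality to $y=|T|$ and to $y=|\eta_n|$. Lemma \ref{large} and \eqref{est} give $\Delta_n(\varphi)=O(1/|\omega_n|+1/n)=O(n^{-1/2})$.

(iii) Every subsequence has a further subsequence along which $\omega_n$ is bounded, tends to $-\infty$, or tends to $+\infty$. In the first case use (i). In the others, Lemma \ref{large} and \eqref{est} show that $|T|$ and $|\eta_n|$ both tend in probability to $0$, or both to $\infty$. Bounded convergence gives $\Delta_n(\varphi)\to0$.
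\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{test}]
(i) The displayed quantity is $\delta_n(z)$. It tends to $0$ in each of the three cases in the proof of Theorem \ref{main}(iii). For a fixed law, $|T|$ tends to $0$, to $|N(0,1)|$ or to $\infty$, according to the sign of $\mu$.

(ii) Passing to a subsequence, assume $h\to h_\infty\in[-\infty,\infty]$. If $h_\infty$ is infinite, then $\E\varphi(T)\to\sup\varphi$ and there is nothing to prove. Otherwise take any sequence of non-anticipating policies and set
\[
U_k=\sum_{i\le k}\frac{(2\vartheta_i-1)R_i}{\sigma\sqrt n}.
\]
The variable $U_n$ is a martingale of variance $1$ plus a drift of size at most $|h|$. By \eqref{est},
\[
|T_{n,\lambda}(\theta_n)-U_n|\le|1/s-1|\,|U_n|+\gamma|S_n|/n\to0\quad\text{in probability.}
\]
Let $\xi_k=(2\vartheta_k-1)\operatorname{sgn}U_{k-1}$, with $\operatorname{sgn}0=1$, and let $d_k=\xi_k(R_k-\mu)/(\sigma\sqrt n)$. Then
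\[
|U_k|=\big||U_{k-1}|+d_k+\xi_kh/n\big|,
\]
and the $d_k$ satisfy the hypotheses of the invariance principle. Lemma \ref{path} gives
\[
\max_j\sum_{k>j}\Big(d_k-\frac{|h|}n\Big)\le|U_n|\le\max_j\sum_{k>j}\Big(d_k+\frac{|h|}n\Big)+\frac b{\sqrt n}.
\]
After reversing time in the limit, the two bounds converge in law to $\max_{t\le1}(B_t-|h_\infty|t)$ and $\max_{t\le1}(B_t+|h_\infty|t)$. By Theorem \ref{main}(i) and \eqref{bm}, the limit law of $|T|$ is the first of these when $\mu\le0$ and the second when $\mu\ge0$. Monotonicity of $\varphi$ gives $\limsup\big(\E\varphi(T_{n,\lambda}(\theta_n))-\E\varphi(T)\big)\le0$. The policies were arbitrary and $\theta_n^*\in\Theta$, so the claim follows.
\end{proof}

\end{document}
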